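# Sharp Conditions for Disparity Reversal in Machine-Assisted Human Decisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Withholding group information from an algorithm can increase the disparity of the human decisions that the algorithm informs. Gillis, McLaughlin, and Spiess prove this reversal for Normal errors, for prior-almost every true mean, and beyond an unspecified sample size. They conjecture that the first two restrictions can be relaxed. We prove both conjectures under moment conditions that cannot be weakened. For almost every mean, finite variance suffices, with no smoothness at all. For errors with a bounded density and an exponential moment, the reversal extends to every mean in the support of the prior, and we find the optimal order of the required sample size. With only $p$ moments, it holds wherever the prior puts mass of order at least $h^{2p-2}$ on $h$-neighborhoods, and this exponent is exact. Finally, for labels whose distribution changes shape with the mean, such as binary labels, we replace the original assumption on beliefs by a condition that is necessary and sufficient apart from ties.

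## 1 Introduction

A risk score usually reaches the people it describes through a judge, a physician, or a loan officer. Its fairness therefore depends on what that person learns from it. Gillis, McLaughlin, and Spiess (2021, henceforth GMS) make this point with a Bayesian decision-maker who overestimates the gap between two groups. A pooled prediction leaves her mistake in place, while group-specific predictions correct it. The group-blind algorithm then produces the more disparate decisions.

The GMS theorem leaves open how widely this conclusion applies. Errors must be Normal with a known common variance. The true means must avoid an unidentified set of prior probability zero. The required sample size is not quantified. And beliefs must satisfy a global condition that no full-support prior can meet when labels are binary. In their Section 7.8, GMS conjecture that Normality can give way to a class of smooth distributions, and that the almost-sure statement can be made pointwise under regularity conditions.

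This article addresses all four limitations.

- **Errors.** Theorem 1 proves the reversal for all errors with finite variance. They may be discrete, differ across groups, and have a distribution that the decision-maker does not know.
- **True means and sample size.** Theorem 2 proves the reversal at a given true mean. Under light tails, order $\gamma^{-2}\log(1/(\eta m))$ observations per group suffice. Here $\gamma$ is the bias in beliefs, $\eta$ is the failure probability, and $m$ is the prior mass near the truth.
- **Sharpness.** Theorem 3 shows that the moment conditions, the prior-mass exponent, and the order of the sample size in these results are all best possible.
- **Beliefs.** Theorem 4 drops the assumption of biased beliefs, allows binary labels, and identifies when the reversal occurs and when the usual trade-off between accuracy and disparity survives.

The main obstacle is that the decision-maker sees only an average. With Normal errors the average is a sufficient statistic, so GMS can apply Doob's consistency theorem. In general it is not sufficient, successive decisions need not form a martingale, and Theorem 3 shows that the conclusion of Doob's theorem can be false. We build instead on complete convergence (Hsu and Robbins, 1947) and on local limit theorems. Our results relate to work on posteriors given summary statistics (Doksum and Lo, 1990; Clarke and Ghosh, 1995; Marin et al., 2014), which we review at the end.

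Section 2 describes the model and Section 3 gives an example. Section 4 states the results. Sections 5 and 6 discuss implications and extensions, Section 7 covers related work, and Section 8 concludes. Proofs are in the appendix.

## 2 Setup

As in GMS, we hold the covariates fixed, and we omit them from the notation. An instance belongs to group $G\in\{0,1\}$, with $w=\mathrm P(G=1)\in(0,1)$. The state $\omega=(P_0,P_1)$ consists of the two label distributions. We write $\mu_g$ and $\sigma_g^2$ for the mean and variance of $P_g$, and $F_g$ for the distribution of the error $\varepsilon=Y-\mu_g$.

A decision rule $d$ has disparity and risk
$$\Delta_d=d(1)-d(0),\qquad r_d=\sum_g \mathrm P(G=g)\big[(d(g)-\mu_g)^2+\sigma_g^2\big].$$
The true gap is $\Delta_\mu=\mu_1-\mu_0$.

Given $\omega$, the training labels $Y_{g,1},Y_{g,2},\dots\sim P_g$ are independent. With sample sizes $n_0,n_1\geq1$ and $n=n_0+n_1$, the group-aware and group-blind predictions are
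$$\hat f_+(g)=\frac1{n_g}\sum_{i\le n_g}Y_{g,i},\qquad \hat f_-=\frac{n_0\hat f_+(0)+n_1\hat f_+(1)}{n}.$$
The decision-maker knows the sample sizes and has a prior $\pi$ over states. Her unassisted and assisted decisions are
$$d_0(g)=\mathrm E_\pi[\mu_g],\qquad \hat d_-(g)=\mathrm E_\pi[\mu_g\mid\hat f_-],\qquad \hat d_+(g)=\mathrm E_\pi[\mu_g\mid \hat f_+(g)].$$
Here $\mathrm P_\pi$ and $\mathrm E_\pi$ refer to the joint law of state and data, while $\mathrm P_\omega$ is the law of the data in state $\omega$. The GMS model is the case $F_0=F_1=\mathcal N(0,\sigma^2)$ with $\sigma^2$ known.

For $s\in(0,1)$, let
$$\bar\mu_s=s\mu_1+(1-s)\mu_0,\qquad D_s(t)=\mathrm E_\pi[\Delta_\mu\mid\bar\mu_s=t].$$
For $\delta>0$, GMS call beliefs *$\delta$-disparate* if $D_s(\bar\mu_s)\ge\delta$ almost surely at $s=n_1/n$. This condition depends on the sample sizes, so we write $\mathcal S_\delta$ for the set of pairs $(n_0,n_1)$ at which it holds.

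## 3 Illustration in a simple example

Suppose that labels are binary, as with loan repayment, and that $w=1/2$ and $n_0=n_1$. Let the prior density of $(\mu_0,\mu_1)$ be $4\mu_1(1-\mu_0)$ on the unit square. Unassisted, the decision-maker treats the groups as differing by $1/3$.

The GMS theorem does not apply, for two reasons. The errors are not Normal, and their distribution depends on the means. Also, $\mathcal S_\delta$ is empty for every $\delta>0$, because a pooled rate near zero forces a small gap. We can nevertheless say when the reversal occurs.

**Remark 1 (Two regimes in the example).** *Let $z=\min(\bar\mu_{1/2},1-\bar\mu_{1/2})$. For almost every $(\mu_0,\mu_1)$, the following hold with probability tending to one.*

1. *Reversal regime. If $|\Delta_\mu|<2z/(3-2z)$, then $|\Delta_{\hat d_+}|<|\Delta_{\hat d_-}|$ and $r_{\hat d_+}<r_{\hat d_-}$.*
2. *Trade-off regime. If $|\Delta_\mu|>2z/(3-2z)$, then $|\Delta_{\hat d_+}|>|\Delta_{\hat d_-}|$ and $r_{\hat d_+}<r_{\hat d_-}$.*

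At rates near $(0.4,0.6)$, blinding the algorithm raises the disparity from about $0.2$ to about $0.5$. At rates near $(0.1,0.3)$, it lowers the disparity from about $0.2$ to about $0.15$. The decision-maker starts with the same overestimate in both cases. What differs is the gap she expects once she has learned the pooled rate.

## 4 Main results

We first keep $\delta$-disparate beliefs and ask when the *reversal*
$$|\Delta_{\hat d_+}|<\delta\le\min(\Delta_{\hat d_-},\Delta_{d_0})\qquad\text{and}\qquad r_{\hat d_+}<\min(r_{\hat d_-},r_{d_0})\tag{R}$$
holds.

**Assumption 1 (Finite moments).** *For both groups, $\mathrm E_\pi[|\mu_g|+\sigma_g^2]<\infty$.*

**Assumption 2 (Additive errors).** *Under $\pi$, the pair $(F_0,F_1)$ is independent of $(\mu_0,\mu_1)$.*

Assumption 2 holds in particular when the error distributions are *known*, that is, constant under $\pi$.

**Theorem 1 (Reversal under finite variance).** *Let Assumptions 1 and 2 hold. For $\pi$-almost every $\omega$ with $|\Delta_\mu|<\delta$, there is $\mathrm P_\omega$-almost surely an $N$ such that (R) holds for all $(n_0,n_1)\in\mathcal S_\delta$ with $n_0,n_1\ge N$.*

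*More precisely, for each $\gamma>0$ there are random sets of integers $B_0,B_1$ with*
$$\mathrm E_\pi|B_g|\le\frac{144\,\mathrm E_\pi[\sigma_g^2]}{w(1-w)\gamma^2}$$
*such that, almost surely on $\{|\Delta_\mu|\le\delta-\gamma\}$, (R) holds for all $(n_0,n_1)\in\mathcal S_\delta$ with $n_0\notin B_0$ and $n_1\notin B_1$.*

This contains Theorem 1 of GMS and proves their first conjecture without smoothness. The conclusion is also stronger, since it holds at all large sample sizes at once. The idea is that the expected excess error of a Bayesian decision is controlled by that of the prediction, whatever the prior. Finite variance makes these excess errors summable over sample sizes.

**Corollary 1 (Trade-off reversal).** *If also $\Delta_\mu\ne0$, then $N$ can be chosen so that (R) holds together with $|\Delta_{\hat f_+}|>|\Delta_{\hat f_-}|$ and $r_{\hat f_+}<r_{\hat f_-}$. If both sample shares are kept above a fixed $\zeta>0$, the last inequality also holds within each group.*

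This contains Theorem 2 of GMS.

An almost-sure statement is of limited use when the prior is wrong, since the truth may lie in its exceptional set. We therefore now fix the true means $\mu^*$ and let
$$m_g(h)=\pi\big(|\mu_g-\mu_g^*|\le h\big).$$
Decisions are computed by Bayes' formula, using the continuous densities of the averaged errors. If the denominator is zero, the decision-maker keeps $d_0$.

**Theorem 2 (Reversal at a given true mean).** *Let Assumption 1 hold, and let $F_0,F_1$ be known and have bounded densities. Suppose that $\gamma=\min(1,\delta-|\Delta_{\mu^*}|)>0$.*

1. *Light tails. Suppose that $\mathrm Ee^{a|\varepsilon|}<\infty$ in both groups for some $a>0$. There are $c,C>0$, depending only on $F_0,F_1,w$, such that for every $\eta\in(0,1)$, (R) has probability at least $1-\eta$ whenever $(n_0,n_1)\in\mathcal S_\delta$ and*
$$n_g\ge\frac{C}{\gamma^2}\log\frac{2}{\eta\,m_g(c\gamma)},\qquad g=0,1.$$
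2. *Heavy tails. Suppose that, for some $p\ge2$ and both groups, $\mathrm E|\varepsilon|^p<\infty$ and $\liminf_{h\downarrow0}m_g(h)/h^{2p-2}>0$. Then the probability of (R) tends to one as $\min(n_0,n_1)\to\infty$ within $\mathcal S_\delta$.*

We read the second GMS conjecture as concerning true means whose neighborhoods all have positive prior probability. Part 1 proves it, for Normal errors and many others. In fact each $\mu_g^*$ need only lie in the support of its own marginal prior. By part 2, finite variance is enough wherever the marginal prior densities are locally bounded away from zero.

Next we show that these conditions cannot be relaxed. Say that the reversal *fails at* $\mu^*$ if $|\Delta_{\mu^*}|<\delta$ and yet, along some sequence $n_0=n_1\to\infty$, the probability of $\Delta_{\hat d_+}>\Delta_{\hat d_-}\ge\delta$ tends to one.

**Theorem 3 (Sharpness).** *Let $\Psi:[0,\infty)\to[1,\infty)$ be nondecreasing. In each case below there are a known symmetric mean-zero error distribution $F_0=F_1$ and a compactly supported prior, $\delta$-disparate whenever $n_0=n_1$, with the stated properties.*

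1. *Variance. If $\Psi(t)=o(t^2)$: we have $\mathrm E\Psi(|\varepsilon|)<\infty$, and the reversal fails on a set of prior probability $1/2$.*
2. *Exponential moment. If $\log\Psi(t)=o(t)$: the errors have a smooth bounded density, $\mathrm E[\varepsilon^2+\Psi(|\varepsilon|)]<\infty$, and the reversal fails at a point in the support of the prior.*
3. *Exponent. If $p\ge2$ and $\beta>2p-2$: the errors have a smooth bounded density, $\mathrm E|\varepsilon|^p<\infty$, and the reversal fails at a point where $m_g(h)$ is proportional to $h^\beta$ for small $h$.*
4. *Sample size. If $\gamma\in(0,1]$ and $m,\eta\in(0,c]$, for a universal $c>0$: the errors are standard Normal, and there is a true mean with $\delta-|\Delta_{\mu^*}|=\gamma$ and $m_g(h)=m$ for all $h\le\gamma$. At this mean, $\Delta_{\hat d_+}>\Delta_{\hat d_-}$ has probability above $\eta$ for some $n_0=n_1\ge c\gamma^{-2}\log(1/(\eta m))$.*

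In the first three cases the prediction is accurate, but the decision-maker explains it away. She finds it more plausible that the gap is large and that one outlier has moved the average.

We finally drop both additive errors and $\delta$-disparate beliefs. The noise in the pooled prediction may now itself be informative about the gap.

**Assumption 3 (Regular labels).** *Under $\pi$, $\bar\mu_w$ has a Lebesgue density. There is a measurable $M(\omega)\ge1$ with*
$$\mathrm E_\pi\big[M(1+\sigma_0^2+\sigma_1^2)(1+|\mu_0|+|\mu_1|)^3\big]<\infty$$
*such that one of the following holds:*

- *(i) In almost every state, each $P_g$ has a density bounded by $M$.*
- *(ii) In almost every state, each $P_g$ is supported on the integers and gives mass at least $M^{-2}$ to each of two consecutive integers.*

The prior may be nonparametric, and its density need not be continuous. For binary labels, any bounded prior density on the unit square qualifies.

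**Theorem 4 (Exact condition for reversal).** *Let Assumption 3 hold and write $D=D_w(\bar\mu_w)$. For $\pi$-almost every $\omega$, as $n\to\infty$ with $n_1=wn+O(\sqrt n)$,*
$$\Delta_{\hat d_+}\to\Delta_\mu,\qquad \Delta_{\hat d_-}\to D,\qquad r_{\hat d_-}-r_{\hat d_+}\to w(1-w)(D-\Delta_\mu)^2$$
*in $\mathrm P_\omega$-probability. Hence the following hold with probability tending to one.*

1. *Reversal regime. If $|\Delta_\mu|<|D|$, then $|\Delta_{\hat d_+}|<|\Delta_{\hat d_-}|$ and $r_{\hat d_+}<r_{\hat d_-}$.*
2. *Trade-off regime. If $|\Delta_\mu|>|D|$, then $|\Delta_{\hat d_+}|>|\Delta_{\hat d_-}|$ and $r_{\hat d_+}<r_{\hat d_-}$.*

The convergence is uniform over $|n_1-wn|\le L\sqrt n$ for each $L$. The theorem therefore also covers training instances whose groups are drawn independently with probability $w$.

## 5 Implications

### 5.1 Which beliefs matter

By Theorem 4, an auditor who wants to predict the effect of blinding an algorithm needs one feature of the decision-maker's beliefs: the gap she expects after being told the actual pooled mean. Her unconditional overestimate can point in the wrong direction, as Section 3 shows.

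### 5.2 How much data is needed

With light-tailed errors, the sample needed to overcome a biased prior grows only logarithmically in how implausible the decision-maker finds the truth. With heavy tails, accurate predictions can fail to persuade her at arbitrarily large sample sizes, even though she has not ruled out the truth.

## 6 Extensions

### 6.1 Informative noise

Assumptions 2 and 3 cannot both be omitted. Take balanced samples, $\bar\mu_{1/2}=0$, and three equally likely states with gaps $0$, $1$, and $5$, so that beliefs are $2$-disparate. Let labels be Normal, with variance $4$ in the first state and $1$ in the others.

A large value of $\sqrt n|\hat f_-|$ is then strong evidence for a zero gap. When the true gap is $1$, the event $0\le\Delta_{\hat d_-}<1/2$ has a positive probability that does not depend on $n$. Meanwhile $\Delta_{\hat d_+}\to1$ by Lemma 3 in the appendix.

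### 6.2 Remaining questions

Theorem 3 shows sharpness among moment conditions. It does not say that every heavier-tailed distribution fails. Its first part uses integer errors, so smooth errors might allow a weaker moment condition in Theorem 1. Theorem 4 gives no rate and does not resolve the tie $|\Delta_\mu|=|D|$. Like GMS, we treat only predictions that are averages.

## 7 Related literature

The model, the reversal, and the argument that a pooled prediction preserves $\delta$-disparate beliefs are due to GMS. Morgan and Pass (2019) find a related conflict between fair machine classifications and fair machine-aided decisions. Bohren, Imas, and Rosenberg (2019) study how information erodes discrimination based on inaccurate beliefs. More recently, Escudé et al. (2025), building on Kartik, Lee, and Suen (2021), give conditions under which more informative signals correct misperceptions and narrow average pay gaps. Those results concern finite signal structures with monotone likelihood ratios. Ours concern realized decisions at a given state and need no such ordering. We know of no earlier resolution of the GMS conjectures.

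In statistics, Doksum and Lo (1990) study posteriors for a location parameter given an estimator, and Clarke and Ghosh (1995) prove asymptotic Normality of posteriors given the sample mean in regular parametric models. Closest to Theorem 2 are Marin et al. (2014), who also weigh the tails of a summary statistic against a prior-mass exponent $\beta$. For averages, they obtain root-$n$ posterior concentration from more than $\beta+2$ moments and further conditions. We ask only for consistency of the posterior mean in a location model, and find the exact boundary $\beta\le 2p-2$.

Several of our tools are borrowed. The first part of Lemma 2 is a quantitative form of complete moment convergence (Hsu and Robbins, 1947; Chow, 1988). Bounding the numerator and denominator of Bayes' formula separately follows Schwartz (1965). Diaconis and Freedman (1990) give finite-sample bounds in terms of local prior mass for multinomial data. The use of divisibility in our first counterexample is inspired by Rudin's (1964) example of divergent Riemann sums.

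Finally, it is a familiar principle that beliefs about an unidentified parameter converge to the conditional prior (Poirier, 1998; Moon and Schorfheide, 2012). Theorem 4 reaches such a limit in a setting where the likelihood does depend on the gap at every sample size. Section 6.1 shows that the principle is not automatic there.

## 8 Conclusion

Disparity reversal does not depend on Normal errors. Under $\delta$-disparate beliefs, finite variance delivers it at almost every true mean with a gap below $\delta$. A bounded density and an exponential moment deliver it at every such mean in the support of the prior, at the optimal order of sample size. For regular labels and general beliefs, it occurs when the gap that the decision-maker expects at the true pooled mean is larger in magnitude than the true gap, and the usual trade-off returns when it is smaller.

# Appendix

## A Solution for the example

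*Proof of Remark 1.* Assumption 3(ii) holds with $M=\max_g\min(\mu_g,1-\mu_g)^{-1/2}$, which is integrable. Given $\bar\mu_{1/2}=t$, the gap $x$ ranges over $[-a,a]$ with $a=2z$. Its density is proportional to
$$(t+x/2)(1-t+x/2)=t(1-t)+x/2+x^2/4.$$
Therefore
$$D_{1/2}(t)=\frac{a^3/3}{2at(1-t)+a^3/6}=\frac{2z}{3-2z},$$
and Theorem 4 applies. ∎

## B Proofs of main results

In B.1–B.3, $n$ denotes the sample size of a single group. For i.i.d. mean-zero errors, let $S_n$ be the sum of the first $n$, and put
$$Z_n=S_n/n,\qquad T_n(\tau)=\mathrm E(|Z_n|-\tau)_+.$$
We write $\phi_v$ for the $\mathcal N(0,v)$ density and use the following standard facts.

**(F1) Local limit theorems** (Petrov, 1975, Chapter VII). Let the errors have variance $\sigma^2\in(0,\infty)$. If they have a bounded density, the density of $S_n/\sqrt n$ converges uniformly to $\phi_{\sigma^2}$. If they are lattice-valued with maximal span one, then $\sqrt n\,\mathrm P(S_n=s)-\phi_{\sigma^2}(s/\sqrt n)\to0$ uniformly over the lattice of $S_n$.

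**(F2) Density bound** (Rudelson and Vershynin, 2015, Theorem 1.2). If the error density is at most $M$, the density of $S_n$ is at most $\sqrt2M/\sqrt n$.

**(F3) Rosenthal's and Bernstein's inequalities.** For $a\ge2$,
$$\mathrm E|Z_n|^a\le C_a\big(n^{1-a}\mathrm E|\varepsilon|^a+n^{-a/2}\sigma^a\big).$$
With an exponential moment, there is $c_1>0$ such that $\mathrm P(|Z_n|>t)\le2e^{-c_1n\min(t^2,t)}$ for all $n$ and $t>0$.

**(F4) Lebesgue points** (Folland, 1999, Theorem 8.15 and its proof). Let $t$ be a Lebesgue point of $p\in L^1(\mathbb R)$, and let $|k(u)|\le C(1+u^2)^{-3/4}$. Then
$$\int\sqrt n\,k(\sqrt n(y-x))\,p(x)\,dx\to p(t)\int k,$$
uniformly over $|y-t|\le L/\sqrt n$ for each $L$. The uniformity holds because the error is at most $C_L\int\sqrt n\,(1+n(t-x)^2)^{-3/4}|p(x)-p(t)|\,dx$, which that proof shows tends to zero.

We also use an elementary splitting inequality. Let $A,B$ be independent with densities, or mass functions, bounded by $K$, and let $\ell$ be their convolution. If $\psi\ge0$ and $\psi_0(a+b)\le\psi(a)+\psi(b)$ for all $a,b$, then
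$$\psi_0(z)\,\ell(z)\le K\big(\mathrm E\psi(A)+\mathrm E\psi(B)\big).\tag{1}$$
To see this, insert the bound on $\psi_0$ into the convolution, and in each of the two terms bound the other variable's density by $K$.

### B.1 Reversal under finite variance

Let $\kappa=\sqrt{w(1-w)}\le1/2$, and let $r_\mu$ be the risk of the rule $g\mapsto\mu_g$.

**Lemma 1.** *Every rule satisfies $r_d-r_\mu\ge\kappa^2(\Delta_d-\Delta_\mu)^2$. Moreover, (R) holds if $|\Delta_\mu|\le\delta-\gamma$, $\min(\Delta_{\hat d_-},\Delta_{d_0})\ge\delta$, and $|\hat d_+(g)-\mu_g|<\kappa\gamma$ for both $g$.*

*Proof.* The first claim is the inequality $wa^2+(1-w)b^2\ge w(1-w)(a-b)^2$. Under the further hypotheses, it gives $\hat d_-$ and $d_0$ an excess risk of at least $\kappa^2\gamma^2$, while that of $\hat d_+$ is smaller. Also $|\Delta_{\hat d_+}|<|\Delta_\mu|+2\kappa\gamma\le\delta$. ∎

**Lemma 2.** *For $\tau>0$, we have $\sum_{n\ge1}T_n(\tau)\le8\sigma^2/\tau$. If $\mathrm E|\varepsilon|^p<\infty$ with $p\ge2$, then $T_n(\tau)=o(n^{1-p})$.*

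*Proof.* We may assume $\sigma>0$. Write $\varepsilon_i=U_i+V_i$, where $U_i$ and $V_i$ are the centered versions of $\varepsilon_i1\{|\varepsilon_i|\le n\tau\}$ and $\varepsilon_i1\{|\varepsilon_i|>n\tau\}$. With $\bar U$ the average of the $U_i$,
$$T_n(\tau)\le\mathrm E(|\bar U|-\tau)_++2\,\mathrm E\big[|\varepsilon|1\{|\varepsilon|>n\tau\}\big].\tag{2}$$
The last terms sum over $n$ to at most $2\sigma^2/\tau$.

For $n\le\sigma^2/\tau^2$, the first term is at most $\sigma/\sqrt n$. These terms sum to at most $2\sigma^2/\tau$.

For larger $n$, use $(u-\tau)_+\le u^4/(9\tau^3)$ and
$$\mathrm E\bar U^4\le16n^{-3}\,\mathrm E\big[\varepsilon^41\{|\varepsilon|\le n\tau\}\big]+3\sigma^4n^{-2}.$$
For $t>0$ we have $\sum_{n\ge t}n^{-3}\le3/(2t^2)$ and $\sum_{n>t}n^{-2}\le2/t$. So these terms contribute at most $(24+6)\sigma^2/(9\tau)$. The three contributions total less than $8\sigma^2/\tau$.

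For the second claim, the last term of (2) is at most $2(n\tau)^{1-p}\mathrm E[|\varepsilon|^p1\{|\varepsilon|>n\tau\}]=o(n^{1-p})$. By (F3), the first term is at most
$$\tau^{1-2p}\,\mathrm E|\bar U|^{2p}\le Cn^{1-p}\,\mathrm E\big[|\varepsilon|^p(|\varepsilon|/n)^p1\{|\varepsilon|\le n\tau\}\big]+Cn^{-p}.$$
This is $o(n^{1-p})$ by dominated convergence. ∎

**Lemma 3.** *Let Assumption 1 hold, and write $\hat d_{+,n}(g)$ for the decision at $n_g=n$. For $t>0$,*
$$\sum_{n\ge1}\mathrm P_\pi\big(|\hat d_{+,n}(g)-\mu_g|\ge t\big)\le144\,\mathrm E_\pi[\sigma_g^2]/t^2.$$
*In particular, $\hat d_{+,n}(g)\to\mu_g$ $\mathrm P_\omega$-almost surely for $\pi$-almost every $\omega$.*

*Proof.* Since $\hat f_+(g)=\mu_g+Z_n$, we have $\hat d_{+,n}(g)-\mu_g=Z_n-Z_n'$ with $Z_n'=\mathrm E_\pi[Z_n\mid\hat f_+(g)]$. Put $\tau=t/3$. If $|Z_n-Z_n'|\ge t$, then
$$(|Z_n|-\tau)_++(|Z_n'|-\tau)_+\ge\tau.$$
By Markov's and Jensen's inequalities, this has probability at most $2\,\mathrm E_\pi(|Z_n|-\tau)_+/\tau$. Sum over $n$ and apply Lemma 2 conditionally on $\omega$. The last claim follows from the Borel–Cantelli lemma and Fubini's theorem. ∎

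*Proof of Theorem 1.* The first step is the argument of GMS. Let $(n_0,n_1)\in\mathcal S_\delta$ and $s=n_1/(n_0+n_1)$. By Assumption 2, $\hat f_--\bar\mu_s$ is independent of $(\mu_0,\mu_1)$ under $\mathrm P_\pi$. Iterated expectations give, almost surely,
$$\Delta_{\hat d_-}=\mathrm E_\pi[D_s(\bar\mu_s)\mid\hat f_-]\ge\delta,\qquad\Delta_{d_0}=\mathrm E_\pi[D_s(\bar\mu_s)]\ge\delta.$$
This holds simultaneously over the countable set $\mathcal S_\delta$.

Let $B_g=\{n:|\hat d_{+,n}(g)-\mu_g|\ge\kappa\gamma\}$. Lemmas 1 and 3 give the quantitative statement. The sets $B_g$ are almost surely finite for all rational $\gamma>0$ at once, which gives the first statement. ∎

*Proof of Corollary 1.* By the strong law, $\Delta_{\hat f_+}\to\Delta_\mu\neq0$, and the excess risk of $\hat f_+$ tends to zero in each group. On the other hand $\Delta_{\hat f_-}=0$, so $r_{\hat f_-}-r_\mu\ge\kappa^2\Delta_\mu^2$ by Lemma 1. If both shares are at least $\zeta$, then
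$$|\hat f_--\mu_g|\ge\zeta|\Delta_\mu|-\max_{g'}|\hat f_+(g')-\mu_{g'}|,$$
which gives the claim within groups. ∎

### B.2 Reversal at a given true mean

**Lemma 4.** *Let $F_g$ be known, with a bounded density and finite variance. There are $h_0,C_1>0$, depending only on $F_g$, such that the following holds for every prior with $\mathrm E_\pi|\mu_g|<\infty$. If $\tau>0$, $n^{-1/2}\le h\le h_0$, $m_g(h)>0$, and $|\hat f_+(g)-\mu_g^*|\le h$, then*
$$|\hat d_{+,n}(g)-\mu_g^*|\le h+4\tau+C_1e^{C_1nh^2}\,\frac{T_n(\tau)}{m_g(h)}.\tag{3}$$

*Proof.* Let $\lambda_j$ be the density of $S_j$, and let $\ell_n(z)=n\lambda_n(nz)$ be that of $Z_n$.

*Lower bound near zero.* We use a standard chaining argument. By (F1), there are an integer $k_0\ge2$ and $c_0\in(0,1)$ such that
$$\lambda_j(x)\ge c_0/\sqrt k\qquad\text{whenever } k\ge k_0,\quad k\le j\le2k,\quad |x|\le3\sqrt k.$$
Put $h_0=1/(2\sqrt{k_0})$ and $k=\lfloor1/(4h^2)\rfloor$. Then $k_0\le k\le n$, $2h\le k^{-1/2}$, and $k\ge1/(8h^2)$.

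Split the sample into $l=\lfloor n/k\rfloor\ge n/(2k)$ blocks with sizes in $[k,2k]$. For $|z|\le2h$ we have $|nz|/l\le2\sqrt k$. In the convolution defining $\lambda_n(nz)$, restrict the sum of the first $i$ blocks to lie within $\sqrt k/2$ of $inz/l$, for each $0<i<l$. Every block sum is then at most $3\sqrt k$ in absolute value. Hence
$$\lambda_n(nz)\ge(\sqrt k)^{l-1}(c_0/\sqrt k)^l\ge c_0^{\,l}/\sqrt n.$$
Since $l\le8nh^2$, we obtain
$$\ell_n(z)\ge\sqrt n\,e^{-Cnh^2}\qquad\text{for }|z|\le2h.\tag{4}$$

*Upper bound away from zero.* Write $Z_n=A+B$ with $A=S_{\lfloor n/2\rfloor}/n$. By (F2), both densities are at most $C\sqrt n$. Apply (1) with $\psi_0(z)=|z|1\{|z|>4\tau\}$ and $\psi(a)=2(|a|-\tau)_+$. Since $A$ and $B$ are independent and centered, Jensen's inequality bounds $\mathrm E\psi(A)$ and $\mathrm E\psi(B)$ by $2T_n(\tau)$. Thus
$$|z|\,\ell_n(z)\le C\sqrt n\,T_n(\tau)\qquad\text{for }|z|>4\tau.\tag{5}$$

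*Bayes' formula.* At $y=\hat f_+(g)$,
$$|\hat d_{+,n}(g)-y|\le4\tau+\frac{\mathrm E_\pi[\psi_0(y-\mu_g)\,\ell_n(y-\mu_g)]}{\mathrm E_\pi[\ell_n(y-\mu_g)]}.$$
Bound the numerator by (5). In the denominator, restrict to $|\mu_g-\mu_g^*|\le h$ and use (4). ∎

*Proof of Theorem 2.* Let $(n_0,n_1)\in\mathcal S_\delta$ and $s=n_1/(n_0+n_1)$. As before, $\Delta_{d_0}\ge\delta$. If $\ell$ is the bounded density of the pooled error, then at $\hat f_-=y$,
$$\Delta_{\hat d_-}=\frac{\mathrm E_\pi[D_s(\bar\mu_s)\,\ell(y-\bar\mu_s)]}{\mathrm E_\pi[\ell(y-\bar\mu_s)]}\ge\delta.$$
When the denominator vanishes, $\hat d_-=d_0$ and the bound still holds. Put $\tau=\kappa\gamma/7$. By Lemma 1, it suffices to show for each group that $|\hat d_{+,n}(g)-\mu_g^*|\le6\tau$ with probability at least $1-\eta/2$.

*Part 1.* Take $c_1,C_1,h_0$ valid for both groups. For $t\ge\tau$ we have $\min(t^2,t)\ge\tau t$. So when $n\tau^2\ge1$, (F3) gives
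$$T_n(\tau)\le\int_\tau^\infty2e^{-c_1n\tau t}\,dt\le\frac{2\tau}{c_1}e^{-c_1n\tau^2}.$$
Let $h=\tau\min\{1,h_0,\sqrt{c_1/(2C_1)}\}$, and define $c$ by $h=c\gamma$. The last term of (3) is at most
$$\frac{2C_1\tau}{c_1}\cdot\frac{e^{-c_1n\tau^2/2}}{m_g(h)}.$$
For $C$ large enough, the stated sample size makes this at most $\tau$. It also ensures $nh^2\ge1$ and $\mathrm P(|Z_n|>h)\le2e^{-c_1nh^2}\le\eta/2$. Lemma 4 gives the claim.

*Part 2.* Fix $\eta>0$. Let $h=L/\sqrt n$, where $L\ge1$ satisfies $\sigma_g^2/L^2\le\eta/2$. Then $\mathrm P(|Z_n|>h)\le\eta/2$. For large $n$, $m_g(h)$ is at least a positive constant times $n^{1-p}$, while $T_n(\tau)=o(n^{1-p})$ by Lemma 2. Since $nh^2=L^2$ is fixed, the right side of (3) tends to $4\tau$. ∎

### B.3 Sharpness

*Proof of Theorem 3.* In all four parts $n_0=n_1=n$ and $(\mu_0,\mu_1)=(-\theta,\theta)$. The pooled prediction is then independent of $\theta$. So beliefs are $\delta$-disparate with $\delta=2\mathrm E_\pi\theta$, and $\Delta_{\hat d_-}=\delta$.

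Let $\hat\theta_n(y)=\mathrm E_\pi[\theta\mid\theta+Z_n=y]$. Because the errors are symmetric,
$$\Delta_{\hat d_+}=\hat\theta_n(\theta+Z_n)+\hat\theta_n(\theta+\tilde Z_n),\tag{6}$$
where $\tilde Z_n$ is an independent copy of $Z_n$.

**Common construction for parts 1–3.** The prior of $\theta$ is $\frac12\pi_L+\frac12\pi_H$, with $\pi_L$ supported in $[-0.1,0.1]$ and $\pi_H$ in $[1,1.1]$. Thus $0.9\le\delta\le1.2$.

Let $\rho_n(y)$ be the posterior probability of the low component given $\theta+Z_n=y$. If $\rho_n(y)\le1/4$, then $\hat\theta_n(y)\ge0.725>\delta/2$. By (6), the reversal therefore fails at any $\theta^*\in[-0.1,0.1]$ such that
$$\mathrm E\,\rho_n(\theta^*+Z_n)\to0\quad\text{along a subsequence.}\tag{7}$$

Let $J$ take each of the values $\pm N_k$ with probability $q_k$, for $k\ge1$, and equal zero otherwise. Set $N_0=1$. The increasing integers $N_k$ and the probabilities $q_k$ will satisfy
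$$N_k\ge8(k+1),\qquad N_kq_k\le2^{-k-2}.\tag{8}$$
So $J$ is integrable and $\mathrm P(J=0)\ge1/2$. The error is $J$ in part 1. In parts 2 and 3 it is $J+\xi$, with $\xi$ an independent standard Normal, so it has a smooth bounded density.

Fix $n\in[N_k,2N_k]$. Let $E$ be the event that none of $J_1,\dots,J_n$ equals $-N_k$ and at least $n/4$ of them are zero. By (8) and Hoeffding's inequality,
$$\mathrm P(E^c)\le2^{-k-1}+e^{-n/8}\le2^{-k}.$$

Take a sequence of jumps in $E$ and replace one of its zeros by $-N_k$. This multiplies its probability by at least $q_k$ and lowers its average by $N_k/n$. The new sequence determines both the old sequence and the position changed. Hence, for any $V$ independent of the errors and any Borel set $A$,
$$\mathrm P(V+Z_n\in A)\ge\frac{N_kq_k}4\,\mathrm P(Y^*\in A,\ E),\qquad\text{where } Y^*=V-\frac{N_k}n+Z_n.$$

Suppose that the prior of $\theta$ dominates $\alpha$ times the law of $V$. Let $Q$ be the law of $\theta+Z_n$ under the prior, and let
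$$Q_L(A)=\mathrm P_\pi(\theta+Z_n\in A,\ |\theta|\le0.1)=\int_A\rho_n\,dQ.$$
Then $Q_L(A)\ge\frac14\alpha N_kq_k\,\mathrm E[\rho_n(Y^*)1_A(Y^*)1_E]$. So for every Borel set $A$,
$$\mathrm E\,\rho_n(Y^*)\le2^{-k}+\mathrm P(Y^*\notin A)+\frac{4Q_L(A)}{\alpha N_kq_k}.\tag{9}$$

**Part 1.** We define $N_k$ and finite sets of integers $I_k$ recursively. Let $R_k$ be the product of all elements of $I_1,\dots,I_{k-1}$, with $R_1=1$. Set
$$e_k=\frac{2^{-k}}{10R_kN_{k-1}^2},\qquad q_k=\frac{16\cdot4^kR_k}{e_kN_k^2}.$$
Choose a prime $N_k>N_{k-1}$ so large that (8) holds, $e_kN_k\ge1$, and $q_k\Psi(N_k)\le2^{-k}$. This is possible because $\Psi(t)=o(t^2)$, and it gives $\mathrm E\Psi(|J|)<\infty$. Let $I_k$ consist of the integers in $(N_k,(1+e_k)N_k]$, so that $|I_k|\ge e_kN_k/2$.

Draw $\nu_k$ uniformly from $I_k$, independently over $k$ and of the errors. Put $\theta_k=1-N_k/\nu_k\in(0,e_k]$. Define
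$$\theta_L=\sum_j\theta_j,\qquad V_k=1+\sum_{j\ne k}\theta_j,\qquad\pi_L=\operatorname{law}(\theta_L),\qquad\pi_H=\sum_k2^{-k}\operatorname{law}(V_k).$$
The supports are as required, since $\sum_je_j\le0.1$.

Fix $k$ and $n\in I_k$. We apply (9) with $V=V_k$, $\alpha=2^{-k-1}$, and
$$A=\{y:\operatorname{dist}(R_kny,\mathbb Z)<1/(4N_k)\}.$$
Note that $Y^*$ has the law of $\theta_L+Z_n$ given $\nu_k=n$. Since $nZ_n$ and $R_k\theta_j$ for $j<k$ are integers,
$$R_kn(\theta_L+Z_n)\equiv-\frac{R_knN_k}{\nu_k}+R_kn\sum_{j>k}\theta_j\pmod1.$$
The last term lies in $[0,1/(5N_k)]$, because $n\le2N_k$ and $\sum_{j>k}e_j\le1/(10R_kN_k^2)$. There are two consequences.

- If $\nu_k=n$, then $\theta_L+Z_n\in A$. So $\mathrm P(Y^*\notin A)=0$.
- If $\nu_k$ does not divide $R_knN_k$, the distance to $\mathbb Z$ is at least $1/(2N_k)-1/(5N_k)>1/(4N_k)$. So $\theta_L+Z_n\notin A$.

As $N_k$ is prime and $N_k<\nu_k<2N_k$, the integer $\nu_k$ divides $R_knN_k$ only if it divides $R_kn$. The quotient $R_kn/\nu_k$ is then a positive integer below $2R_k$, so at most $2R_k$ values of $\nu_k$ qualify. Therefore
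$$Q_L(A)\le\frac12\cdot\frac{2R_k}{|I_k|}\le\frac{2R_k}{e_kN_k},$$
and the last term of (9) is at most $2^{-k}$.

Averaging over $n\in I_k$ gives $\mathrm E\,\rho_{\nu_k}(\theta_L+Z_{\nu_k})\le2^{1-k}$, which is summable in $k$. So the conditional expectations given $(\nu_j)_{j\geq1}$ tend to zero almost surely. Given $(\nu_j)_{j\geq1}$, both $\theta_L$ and the sample sizes $\nu_k$ are constants. Thus (7) holds for $\pi_L$-almost every $\theta^*$.

**Parts 2 and 3.** Let $\pi_H$ be the point mass at $1$, and let the $N_k$ be powers of two. We apply (9) with $n=N_k$, $V=1$, $\alpha=1/2$, and $A=[-h_k,h_k]$, where $h_k\le1/20$. Then $Y^*=Z_n$, which is the prediction when $\theta^*=0$.

Write $Z_n=I+W$, where $I$ is the contribution of the jumps of size at least $N_k$. Then $I$ is an integer, and $\mathrm P(I\ne0)\le2^{-k}$ by (8). The remainder $W$ averages independent symmetric terms, each a standard Normal plus an independent variable bounded by $N_{k-1}$. Hence
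$$\mathrm P(|W|>h_k)\le t_k:=2\exp\Big(-\frac{N_kh_k^2}{2(1+N_{k-1}^2)}\Big).$$
If $|\theta|\le0.1$, $|W|\le h_k$, and $\theta+Z_n\in A$, then $I=0$ and $|\theta|\le2h_k$. It follows that
$$\mathrm P(Y^*\notin A)\le2^{-k}+t_k,\qquad Q_L(A)\le t_k+\pi_L([-2h_k,2h_k]).$$
So (7) holds at $\theta^*=0$ provided that
$$t_k+\pi_L([-2h_k,2h_k])=o(N_kq_k).\tag{10}$$

For part 2, take $h_k=2^{-k}/10$ and $q_k=2^{-k-2}/(N_k^2\Psi(2N_k))$. The variance is finite. Also $\mathrm E\Psi(|\varepsilon|)\le\mathrm E\Psi(2|J|)+\mathrm E\Psi(2|\xi|)<\infty$. Since $\log\Psi(t)=o(t)$, we can choose each $N_k$ so large that (8) holds and $t_k\le q_k$.

Let $\pi_L$ spread mass $q_k/\sum_jq_j$ uniformly over $\{2h_{k+1}<|\theta|\le2h_k\}$. Its support is $[-0.1,0.1]$. Since $q_{k+1}\le q_k/2$, we have $\pi_L([-2h_k,2h_k])=O(q_k)$. This gives (10).

For part 3, take $q_k=2^{-k-2}N_k^{-p}$, so that $\mathrm E|\varepsilon|^p<\infty$. Let $\pi_L$ be symmetric with $\pi_L([-h,h])=(10h)^\beta$ for $h\le0.1$. Fix $a$ with $(p-1)/\beta<a<1/2$, and put $h_k=N_k^{-a}$. For fixed $k$ and $N_{k-1}$, the ratio of the left side of (10) to $N_kq_k$ tends to zero as $N_k\to\infty$. Choose $N_k$ so that this ratio is at most $1/k$, $h_k\le1/20$, and (8) holds.

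**Part 4.** Assume $m\le1/8$ and $\eta<1/4$, and put $a=\gamma/(1-m)$. Let $\theta$ equal $0$, $a$, and $-2a$ with probabilities $m$, $5(1-m)/6$, and $(1-m)/6$. Then $\delta=\gamma$. The truth is $\theta^*=0$.

Write $x=na^2$. For $x\ge1$ and $y\ge0$, the posterior odds of $-2a$ against $a$ are at most $e^{-3/2}/5<1/20$. The odds of $0$ against $a$ are at most $2m\,e^{x(1/2-y/a)}$. This bound is at most $1/4$ if $y\ge a/2$, and also if $x\le2\log(1/(8m))$. In either case
$$\hat\theta_n(y)\ge\frac{1-2/20}{1+1/4+1/20}\,a>\frac\delta2.$$

By (6), the event $\Delta_{\hat d_+}>\delta$ thus has probability at least $1/4$ when $1\le x\le2\log(1/(8m))$. For every $x\ge1$ it has probability at least $\mathrm P(\xi\ge\sqrt x/2)^2\ge c_2e^{-x}$, with $c_2>0$ universal. Its probability therefore exceeds $\eta$ whenever
$$1\le x<x^*:=\max\{2\log(1/(8m)),\ \log(c_2/\eta)\}.$$
For $m$ and $\eta$ below a universal constant, $x^*\ge\max\{6,\frac13\log(1/(\eta m))\}$. Since $a^2\le2\gamma^2\le2$, some integer $n$ has $na^2\in[x^*/2,x^*)$. This $n$ is at least $\log(1/(\eta m))/(12\gamma^2)$. ∎

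### B.4 Exact condition for reversal

*Proof of Theorem 4.* Here $n=n_0+n_1$ again. Assumption 3 implies Assumption 1, so $\hat d_+(g)\to\mu_g$ by Lemma 3. Put $X=\bar\mu_w$. It suffices to prove that, for $\pi$-almost every $\omega$,
$$\hat d_-(g)\to\mathrm E_\pi[\mu_g\mid X]\quad\text{in }\mathrm P_\omega\text{-probability}.\tag{11}$$
Indeed, these limits are $X+(1-w)D$ for $g=1$ and $X-wD$ for $g=0$. They have disparity $D$ and excess risk $w(1-w)(D-\Delta_\mu)^2$.

Fix an integer $L$, and consider sample sizes for which $b=(n_1-wn)/\sqrt n$ satisfies $|b|\le L$. Constants $C$ depend only on $w$ and $L$. Take $n$ large enough that $n_1\ge wn/2\ge2$.

*Step 1: the likelihood.* Let $U$ be the sum of all $n$ errors divided by $\sqrt n$, so that
$$\hat f_-=X+(U+b\Delta_\mu)/\sqrt n.$$
In case (i), let $k_{n,\omega}$ be the continuous density of $U$. In case (ii), let it be $\sqrt n$ times the mass function of $U$ on its lattice. Up to a factor that does not depend on $\omega$, the likelihood of $\hat f_-=y$ is
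$$\sqrt n\,k_{n,\omega}(u-b\Delta_\mu),\qquad u=\sqrt n(y-X).$$
Here $y$ ranges over $\mathbb R$ in case (i) and over $\mathbb Z/n$ in case (ii).

Let $v=w\sigma_1^2+(1-w)\sigma_0^2>0$. For almost every $\omega$,
$$\sup_z|k_{n,\omega}(z)-\phi_v(z)|\to0\quad\text{uniformly in }|b|\le L.\tag{12}$$
To see this, condition on the errors of group 0 and apply (F1) to group 1. Then apply the central limit theorem to group 0. This last convergence is uniform in $z$, because the translates of a Normal density are uniformly bounded and equicontinuous.

*Step 2: an envelope.* A sum of $j$ labels from group 1 has density or mass function at most $CM/\sqrt j$. In case (i) this is (F2). In case (ii), on the period centered at zero, the characteristic function of a label has modulus at most
$$1-2M^{-2}(1-\cos(t/2))\le e^{-ct^2/M^2}$$
for a universal $c>0$. Fourier inversion then gives the bound.

Split $U$ into two independent centered parts, each containing at least $\lfloor n_1/2\rfloor$ errors from group 1. Applying (1) with $\psi_0(z)=1+z^2$ and $\psi(a)=1+2a^2$ gives
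$$(1+z^2)\,k_{n,\omega}(z)\le CM(1+\sigma_0^2+\sigma_1^2).$$
By (12), the same bound holds for $\phi_v$.

Let $K=M(1+\sigma_0^2+\sigma_1^2)(1+\Delta_\mu^2)$. Using $1+u^2\le2(1+(u-a)^2)(1+a^2)$, we obtain
$$k_{n,\omega}(u-b\Delta_\mu)\le\frac{CK}{1+u^2},\qquad \phi_v(u-a)\le\frac{CK}{1+u^2}\quad\text{for }|a|\le L|\Delta_\mu|.\tag{13}$$

*Step 3: reduction to finitely many kernels.* Let $A_j=\{1/j\le v\le j,\ |\Delta_\mu|\le j\}$. On $A_j$, choose measurable $v_j$ and $\Delta_j$ that take finitely many values and satisfy $v/2\le v_j\le v$ and $|\Delta_j|\le|\Delta_\mu|$, with $(v_j,\Delta_j)\to(v,\Delta_\mu)$ pointwise. For large $j$, define
$$e_j(\omega)=\sup\,(1+u^2)^{3/4}\,\big|k_{n,\omega}(u-b\Delta_\mu)-1_{A_j}\phi_{v_j}(u-b\Delta_j)\big|.$$
The supremum is over all sample sizes with $n\ge j$ and $|b|\le L$, and all $y$. Rational $y$ suffice, so $e_j$ is measurable.

By (12), the difference inside the absolute value tends to zero uniformly as $j\to\infty$. By (13) and $\phi_{v_j}\le\sqrt2\phi_v$, it is also at most $CK/(1+u^2)$ in magnitude. Hence $e_j\to0$ almost surely and $e_j\le CK$. For $H\in\{1,\mu_0,\mu_1\}$, Assumption 3 and dominated convergence give
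$$\mathrm E_\pi\big[|H|(e_j+1_{A_j^c})\big]\to0.\tag{14}$$

*Step 4: differentiation.* For any integrable function $H'$ of the state, let $p_{H'}$ be the Lebesgue density of the signed measure $\mathrm E_\pi[H'1\{X\in\cdot\}]$. It exists because $X$ has a density. Put
$$\Lambda_H(y)=\mathrm E_\pi\big[H\sqrt n\,k_{n,\omega}(u-b\Delta_\mu)\big].$$
For $n\ge j$, replacing the kernel by $1_{A_j}\phi_{v_j}(u-b\Delta_j)$ changes $\Lambda_H(y)$ by at most
$$\int\sqrt n\,\big(1+n(y-x)^2\big)^{-3/4}p_{|H|e_j}(x)\,dx.$$
After the replacement, $\Lambda_H(y)$ becomes a finite sum over the cells $\Gamma\subset A_j$ on which $(v_j,\Delta_j)$ is constant. Each term is a Normal smoothing of $p_{H1_\Gamma}$, evaluated within $Lj/\sqrt n$ of $y$.

Apply (F4) to all these terms and to the error bound. For almost every $t$, all large $j$, and every $L'$,
$$\limsup_{n\to\infty}\ \sup_{|b|\le L,\ |y-t|\le L'/\sqrt n}|\Lambda_H(y)-p_H(t)|\le p_{|H|1_{A_j^c}}(t)+C\,p_{|H|e_j}(t).$$
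By (14), the right side tends to zero in $L^1$ as $j\to\infty$. Its infimum over $j$ is therefore zero almost everywhere, and so is the left side.

For $\pi$-almost every $\omega$, the point $t=X(\omega)$ avoids these null sets for all integers $L$ and satisfies $p_1(t)>0$. Under $\mathrm P_\omega$, the variable $\sqrt n(\hat f_--t)=U+b\Delta_\mu$ has a bounded second moment. Therefore
$$\hat d_-(g)=\frac{\Lambda_{\mu_g}(\hat f_-)}{\Lambda_1(\hat f_-)}\to\frac{p_{\mu_g}(t)}{p_1(t)}=\mathrm E_\pi[\mu_g\mid X=t]$$
in $\mathrm P_\omega$-probability, uniformly in $|b|\le L$. This proves (11). ∎
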